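# Mutual Transfer Learning for Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual transfer learning uses a pairwise penalty to fuse the regression coefficients of $M$ data units, each with its own random effect. Its proposers found that it predicted worse than separate regressions, and suggested that a tuning parameter giving more subgroups might do better. We ask whether fusion can improve prediction for any tuning parameter. For Gaussian random effects and a common design, we prove that no symmetric rule that groups the units and pools within groups beats leaving them all apart, if and only if the random-effect covariance dominates the sampling covariance. This condition does not involve the true subgroups. The MCP, SCAD and truncated Lasso estimators are rules of this kind once the total sample size exceeds an explicit constant, so their best tuning parameter is then zero. An approximate version holds for unequal designs. The $L_1$ penalty behaves in the opposite way: with an explicit data-driven tuning parameter, it lowers the prediction risk for every value of the coefficients. For orthogonal designs and isotropic random effects on $q$ heterogeneous features, such a tuning rule exists if and only if $(q-1)(M-1)\ge2$.

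## 1. Introduction

Transfer learning borrows information from related data sets to improve both inference and prediction. In the mutual transfer learning (MTL) framework of Cheng, Qiao & Cheng (2020), each of $M\ge2$ data units is at once a source and a target. Unit $i$ follows

$$y_i=x_i\beta_0+z_i\vartheta_i+\varepsilon_i,\qquad \vartheta_i=\theta_{i0}+u_i. \tag{1}$$

Here $\beta_0\in\mathbb R^p$ is shared by all units, $\theta_{i0}\in\mathbb R^q$ is shared within an unknown subgroup, and $u_i$ is a random effect with covariance $\Psi$. The subgroups are estimated by penalizing all pairwise distances between coefficients. Cheng et al. recommend concave penalties and set aside the $L_1$ penalty, which recovers the subgroups poorly.

Their article ends with a puzzle. On held-out climate data, the fused model predicted worse than a separate regression for each unit. They offer two explanations: the tuning parameter may have produced too few subgroups, or inference and prediction may be fundamentally different tasks. The first explanation is plausible, because averaging a few units with nearly equal estimates seems to reduce variance at little cost in bias. It leads to the question of this article. *Is there any tuning parameter for which fusion predicts better than no fusion?*

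Our answer has two parts. For the concave penalties it is no, once the random effects exceed the sampling error of a unit. These penalties only choose a partition and pool within its blocks (Theorem 3.1). Under a common design, every symmetric way of doing so has at least the risk of no fusion, whatever the true subgroups are (Theorem 4.1). Under unequal designs, any gain is of smaller order than what shrinkage achieves (Theorem 4.2).

For the $L_1$ penalty the answer is yes. An explicit tuning rule lowers the risk for every realization of $\vartheta_1,\dots,\vartheta_M$ (Theorem 4.3). This is a Stein effect for convex clustering, and it has its own critical dimension. In the orthogonal case it occurs exactly when $(q-1)(M-1)\ge2$ (Theorem 4.4). Thus three units with two heterogeneous features suffice, while no number of units suffices with one.

The comparison between pooled and separate estimators is classical when the groups are fixed in advance (Toro-Vizcarrondo & Wallace, 1968). For fixed coalitions of equally sized units drawn from one population, Donahue & Kleinberg (2021) obtain a scalar form of our threshold. For data-dependent pooling, Sclove et al. (1972) show that a preliminary-test estimator loses at some parameter values. Arora & Wagle (2026) show that grouping cannot gain more than a constant factor in the worst case. Theorem 4.1 covers data-dependent partitions, holds at each value of the subgroup coefficients, and loses no constant. The theory of concave fusion (Wu et al., 2016; Ma & Huang, 2017; Stokell et al., 2021) concentrates on recovering the groups.

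For convex clustering (Hocking et al., 2011), Tan & Witten (2015) derive degrees of freedom and prediction bounds, but not dominance over the unpenalized estimator. Minimax estimators that shrink toward several targets or produce exact zeros have been specially constructed by George (1986) and Zhou & Hwang (2005). To our knowledge, it was not known that convex clustering itself can be tuned to be minimax, apart from the case $M=2$, where it reduces to James–Stein shrinkage.

Section 2 defines the risk and gives two identities for it. Section 3 identifies what the concave penalties compute and states the $L_1$ tuning rule. Section 4 contains the risk comparisons, and Section 5 relates them to the original experiments. All proofs are in the supplementary material that follows the references.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\succeq B$ when $A-B$ is positive semidefinite. A vector in $\mathbb R^{Mq}$ has blocks in $\mathbb R^q$ indexed by $i$, and a bar denotes their average. The matrix $P_X^\perp$ projects onto the orthogonal complement of the columns of $X$. We put $\tau=\lambda_{\min}(\Psi)>0$ and $\Psi_M=I_M\otimes\Psi$.

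## 2. Methodology

### 2.1. The Estimator and Its Prediction Risk

Stack the $N$ observations in (1) as $Y=X\beta_0+Z\vartheta+\mathcal E$, where $Z=\operatorname{diag}(z_1,\dots,z_M)$ and $\vartheta=\Theta_0+U$. Throughout, $(X,Z)$ is fixed with full column rank, and $\mathcal E\sim\mathcal N(0,\sigma^2I)$ is independent of $\vartheta$. As in Cheng et al. (2020), $\sigma^2$ and $\Psi$ are known. With $W=(\sigma^2I+Z\Psi_MZ^\top)^{-1}$, let

$$L(\beta,\Theta)=\frac1{2N}(Y-X\beta-Z\Theta)^\top W(Y-X\beta-Z\Theta).$$

The MTL estimator minimizes

$$L(\beta,\Theta)+\sum_{i<j}p_\gamma(\|\theta_i-\theta_j\|;\lambda). \tag{2}$$

The $L_1$ penalty is $\lambda t$. The minimax concave penalty (MCP) is $\int_0^t(\lambda-s/\gamma)_+ds$, the SCAD penalty is $\int_0^t\min\{\lambda,(\gamma\lambda-s)_+/(\gamma-1)\}ds$, and the truncated Lasso penalty (TLP) is $\lambda\min(t,\gamma\lambda)$.

The task is to predict new responses from the same units at the same design points. Up to an additive and a multiplicative constant, the expected squared error given $\vartheta$ is

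$$\mathcal R_\vartheta=\sigma^{-2}\,\mathsf E_\vartheta\big\|X(\hat\beta-\beta_0)+Z(\hat\Theta-\vartheta)\big\|^2 .$$

We write $\mathcal R$ for its average over $\vartheta$.

At $\lambda=0$ the minimizer of (2) is the least squares estimator $(\tilde\beta,T)$, whose risk is $\mathcal R_0=p+Mq$. Separate regressions, when they exist, have risk $M(p+q)$. The difference comes from sharing $\beta_0$ and needs no subgroups. We therefore measure the contribution of fusion against $\mathcal R_0$.

### 2.2. Risk Identities and Pooling Rules

Define

$$V=\sigma^2(Z^\top P_X^\perp Z)^{-1},\qquad H=V+\Psi_M,\qquad \Omega=V+2\Psi_M+\sigma^{-2}\Psi_MZ^\top Z\Psi_M .$$

Then $V$ is the covariance of $T$ given $\vartheta$, and $H$ is its covariance given $\Theta_0$.

**Theorem 2.1.** *Up to an additive constant,*

$$N\min_\beta L(\beta,\Theta)=\tfrac12(\Theta-T)^\top H^{-1}(\Theta-T). \tag{3}$$

*Let $\hat\Theta$ be a square-integrable estimator, let $\hat\beta$ minimize $L(\cdot,\hat\Theta)$, and put $g=H^{-1}(T-\hat\Theta)$.*

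*(i) If $\hat\Theta$ is a continuously differentiable function of $T$ with bounded derivative, then*

$$\mathcal R_\vartheta-\mathcal R_0=\mathsf E_\vartheta\big[g^\top\Omega g+2\operatorname{div}_T(\hat\Theta-T)\big]. \tag{4}$$

*(ii) If the $u_i$ are independent $\mathcal N(0,\Psi)$ vectors, then*

$$\mathcal R-\mathcal R_0=\mathsf E\big[g^\top\Omega g-2g^\top(T-\Theta_0)\big]. \tag{5}$$

Identity (5) requires no continuity, so it applies to estimators that select a partition.

A *pooling rule* selects a partition of the units from the data, possibly with independent randomization. It then minimizes $L$ subject to the $\theta_i$ being equal within each block. By (3), every pooling rule satisfies

$$\sum_{i\in C}g_i=0\quad\text{for each selected block }C. \tag{6}$$

The rule is *symmetric* if relabeling the units relabels the distribution of the selected partition in the same way. Examples include $K$-means and hierarchical clustering followed by refitting, with the number of groups chosen by BIC or cross-validation.

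## 3. Computation

### 3.1. What the Concave Penalties Compute

A concave penalty could in principle shrink two coefficients toward each other without merging them. In (2) this does not happen. The random effects limit the curvature of the profiled loss to $1/(N\tau)$, which is too little to offset the concavity of the penalty.

**Theorem 3.1** (Concave Fusion Is Pooling). *Fix any data and any $\lambda>0$. In each case below, the minimizer equals the pooled estimator for the partition given by its own distinct values.*

*(i) It is a global minimizer of (2) with MCP, SCAD or TLP, and $N\tau>16q^2\gamma$.*

*(ii) It is a local minimizer of (2) with MCP, and $8N\tau>\gamma M^2$.*

Part (ii) matters because iterative algorithms need not find a global minimizer.

### 3.2. A Tuning Rule for the $L_1$ Penalty

Put $J(\Theta)=\sum_{i<j}\|\theta_i-\theta_j\|$ and $\Gamma^2=M\binom M2$. Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $H$. For a constant $a>0$, define

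$$\hat\lambda_a=\frac1N\cdot\frac{2a}{J(T)+\sqrt{J(T)^2+4a\nu_-\Gamma^2}} . \tag{7}$$

The resulting estimator requires one convex optimization and no search over $\lambda$. Theorem 4.3 specifies $a$.

## 4. Theoretical Guarantees

### 4.1. Pooling Rules and Concave Fusion

**Assumption 4.1** (Random Effects). The $u_i$ are independent $\mathcal N(0,\Psi)$ vectors.

**Assumption 4.2** (Common Design). $(x_i,z_i)=(x,z)$ for all $i$. In this case we write $V_1=\sigma^2(z^\top z)^{-1}$ and $K=(\Psi+V_1)^{-1}$.

**Theorem 4.1** (No Gain from Pooling). *Under Assumptions 4.1 and 4.2, fix any $\beta_0$ and $\Theta_0$. Every symmetric pooling rule satisfies*

$$\mathcal R-\mathcal R_0\ \ge\ \mathsf E\sum_{i=1}^M(T_i-\hat\theta_i)^\top(V_1^{-1}-2K)(T_i-\hat\theta_i). \tag{8}$$

*Moreover, $\mathcal R\ge\mathcal R_0$ holds for all symmetric pooling rules if and only if $\Psi\succeq V_1$.*

Since $V_1$ is typically of order $1/n$ for units of size $n$, the condition holds whenever the units are large. It involves neither the number of subgroups nor their sizes or separation. The rule may even be designed with knowledge of all the subgroup centers and sizes. Symmetry only prevents it from knowing which unit has which center.

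**Corollary 4.1** (The Best Tuning Parameter Is Zero). *Suppose Assumptions 4.1 and 4.2 hold and $\Psi-V_1$ is positive definite. Choose $\lambda\ge0$, and a minimizer of a type covered by Theorem 3.1, by any symmetric data-dependent method. Then $\mathcal R\ge\mathcal R_0$, with equality only if, almost surely, no two units are fused.*

The loss can be large. For the oracle estimator, which pools the $S$ true subgroups, the proof of Theorem 4.1 gives

$$\mathcal R-\mathcal R_0=(M-S)\{\operatorname{tr}(V_1^{-1}\Psi)-q\}. \tag{9}$$

This grows linearly in $n$, while $\mathcal R_0$ does not depend on $n$.

For unequal designs, we measure the sampling error by $\zeta=\|\Psi_M^{-1/2}V\Psi_M^{-1/2}\|$.

**Theorem 4.2** (Arbitrary Designs). *Suppose Assumption 4.1 holds and $\zeta\le1/4$. Let the $\theta_{i0}$ be i.i.d. from any distribution with finite variance, independently of $U$. Then every pooling rule satisfies*

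$$\mathcal R-\mathcal R_0\ \ge\ \frac1{7\zeta}\,\mathsf E\sum_{i=1}^M\big\|\Psi^{-1/2}(T_i-\hat\theta_i)\big\|^2-C_qM\zeta^2,$$

*where $C_q$ depends only on $q$.*

### 4.2. Theoretical Properties of $L_1$ Fusion

The next two theorems assume nothing about the subgroups or the distribution of the random effects. Let $k=(q-1)(M-1)$.

**Theorem 4.3** (Uniform Improvement). *Suppose $k>\nu_+/\nu_-$, and put $a_*=(k\nu_--\nu_+)/\|\Omega\|$. For $0<a<2a_*$, the $L_1$ estimator with tuning parameter (7) satisfies*

$$\mathcal R_\vartheta\ \le\ \mathcal R_0-\frac{\|\Omega\|\,a(2a_*-a)}{\sum_i\|\vartheta_i-\bar\vartheta\|^2+\operatorname{tr}V+2a\nu_-}\ <\ \mathcal R_0$$

*for every $\beta_0$ and every $\vartheta\in\mathbb R^{Mq}$.*

Since $\mathcal R_0$ is the minimax risk of the Gaussian linear model, the estimator is minimax. The guaranteed gain comes from the curvature of $\|\theta_i-\theta_j\|$ in the $q-1$ directions orthogonal to $\theta_i-\theta_j$. This curvature acts on all pairs, however distant, and it is lost when the penalty becomes flat. Eigenvalue conditions of a similar kind are familiar in Stein estimation (Bock, 1975). When $\nu_+=\nu_-$, our condition cannot be weakened.

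**Theorem 4.4** (Critical Dimension). *Suppose $x_i^\top z_i=0$, $z_i^\top z_i=nI_q$ for all $i$, and $\Psi=\tau I_q$.*

*(i) If $(q-1)(M-1)\ge2$, a data-dependent tuning parameter gives the $L_1$ estimator risk $\mathcal R_\vartheta<\mathcal R_0$ for all $\vartheta$.*

*(ii) Otherwise, every data-dependent $\hat\lambda\ge0$ that gives $\mathcal R_\vartheta\le\mathcal R_0$ for all $\vartheta$ is zero almost surely.*

In this setting, with $v=\sigma^2/n$ and $a=a_*$, the guaranteed gain is

$$\frac{(k-1)^2v}{\sum_i\|\vartheta_i-\bar\vartheta\|^2+(Mq+2k-2)v}.$$

This has the form of the usual bound for the estimator of James & Stein (1961), with $k-1$ in place of $q(M-1)-2$ in the numerator. For $q=1$ and $M\ge4$, part (ii) does not follow from admissibility. Improvements on $T$ exist in that case, but none lies on the $L_1$ path.

The following corollary compares the two kinds of penalty under the same conditions.

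**Corollary 4.2** (Orders of the Gains). *Fix $q\ge2$, $\Psi$, $\sigma^2$ and a distribution with finite variance from which the $\theta_{i0}$ are drawn as in Theorem 4.2. Suppose Assumption 4.1 holds and the eigenvalues of all matrices $(x_i,z_i)^\top(x_i,z_i)$ lie within fixed factors of $n$. For large $M$ and $n$, the gain $\mathcal R_0-\mathcal R$ is*

*(i) at most $CM/n^2$ for every pooling rule, including the concave estimators of Theorem 3.1 with any tuning;*

*(ii) at least $cM/n$ for the $L_1$ estimator with $\hat\lambda_{a_*}$;*

*(iii) at most $CM/n$ for every estimator covered by Theorem 2.1.*

*The constants $c,C>0$ do not depend on $M$ or $n$.*

Thus the possible gain is small for large units, and the $L_1$ penalty attains its order while the concave penalties do not.

## 5. The Original Experiments Revisited

The nine simulation settings of Cheng et al. (2020) have $q=3$, $\tau=0.3$ and $\gamma\le3.7$. In all of them $N\tau\ge15360$ and $8N\tau/M^2>32$, so both conditions of Theorem 3.1 hold. Replacing the Gram matrices by their expectations gives $\zeta<5/n$, well within the range of Theorem 4.2.

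For the climate data, $\Psi$ is not reported and we cannot check the conditions. Our results do give a mechanism for the reported outcome. Under a common design, (9) shows that even perfect recovery loses to separate regressions once its right side exceeds $(M-1)p$. By Corollary 4.1, retuning can reduce the loss, but the best choice is to abandon fusion and share only the global features.

Our analysis assumes Gaussian errors, known variance components and prediction at the observed design. It does not cover non-global local minimizers for SCAD and TLP.

## References

Arora, P. and Wagle, R. Partial homogeneity in staggered difference-in-differences. arXiv:2608.08047, 2026.

Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

Bock, M. E. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3:209–218, 1975.

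Cheng, C.-W., Qiao, X., and Cheng, G. Mutual transfer learning for massive data. In *ICML*, PMLR 119, 2020.

Donahue, K. and Kleinberg, J. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021.

Fiedler, M. Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal*, 23:298–305, 1973.

George, E. I. Minimax multiple shrinkage estimation. *Annals of Statistics*, 14:188–205, 1986.

Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

Hodges, J. L. and Lehmann, E. L. Some applications of the Cramér–Rao inequality. In *Second Berkeley Symposium*, 1951.

James, W. and Stein, C. Estimation with quadratic loss. In *Fourth Berkeley Symposium*, 1961.

Ma, S. and Huang, J. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112:410–423, 2017.

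Sclove, S. L., Morris, C., and Radhakrishnan, R. Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics*, 43:1481–1490, 1972.

Stein, C. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Third Berkeley Symposium*, 1956.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

Stokell, B. G., Shah, R. D., and Tibshirani, R. J. Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B*, 83:579–611, 2021.

Tan, K. M. and Witten, D. Statistical properties of convex clustering. *Electronic Journal of Statistics*, 9:2324–2347, 2015.

Toro-Vizcarrondo, C. and Wallace, T. D. A test of the mean square error criterion for restrictions in linear regression. *Journal of the American Statistical Association*, 63:558–572, 1968.

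Wu, C., Kwon, S., Shen, X., and Pan, W. A new algorithm and theory for penalized regression-based clustering. *Journal of Machine Learning Research*, 17(188):1–25, 2016.

Zhou, H. H. and Hwang, J. T. G. Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics*, 33:101–125, 2005.

# Supplementary Material

## S.1. Proof of Theorem 2.1

Let $F=(X,Z)$, $\Sigma=\sigma^2(F^\top F)^{-1}$ and $\Xi=\Sigma+\operatorname{diag}(0,\Psi_M)$. The lower right blocks of $\Sigma$, $\Xi$ and $\Xi\Sigma^{-1}\Xi$ are $V$, $H$ and $\Omega$. Write $\eta=(\beta,\Theta)$, $\tilde\eta=(\tilde\beta,T)$, $\eta_*=(\beta_0,\vartheta)$ and $\eta_0=(\beta_0,\Theta_0)$.

Direct multiplication gives $(F^\top F)^{-1}F^\top W^{-1}=\Xi F^\top$. Hence $F^\top WF=\Xi^{-1}$ and $F^\top WY=\Xi^{-1}\tilde\eta$, so that

$$2NL(\eta)=(\eta-\tilde\eta)^\top\Xi^{-1}(\eta-\tilde\eta)+\text{const}.$$

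Minimizing over $\beta$ sets the first block of $\Xi^{-1}(\eta-\tilde\eta)$ to zero. Therefore $\delta=\hat\eta-\tilde\eta$ equals $-\Xi(0,g)$, and the minimized quadratic form is $g^\top Hg$. This proves (3).

The loss is $(\hat\eta-\eta_*)^\top\Sigma^{-1}(\hat\eta-\eta_*)$, and $\tilde\eta\sim\mathcal N(\eta_*,\Sigma)$ given $\vartheta$. Thus

$$\mathcal R_\vartheta-\mathcal R_0=\mathsf E_\vartheta\big[g^\top\Omega g+2\delta^\top\Sigma^{-1}(\tilde\eta-\eta_*)\big].$$

In case (i), Gaussian integration by parts (Stein, 1981) replaces the last term by $2\operatorname{div}_{\tilde\eta}\delta$. Since $\delta$ depends only on $T$, this gives (4).

In case (ii), Gaussian conditioning gives $\mathsf E[\tilde\eta-\eta_*\mid Y]=\Sigma\Xi^{-1}(\tilde\eta-\eta_0)$. The last term then has conditional mean $2\delta^\top\Xi^{-1}(\tilde\eta-\eta_0)=-2g^\top(T-\Theta_0)$, which gives (5). ∎

## S.2. Proof of Theorem 3.1

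Multiply (2) by $N$ and minimize over $\beta$. By (3), the loss becomes a quadratic with Hessian $H^{-1}\preceq\tau^{-1}I$. Put $h=\gamma\lambda$ and $r_{ij}=\|\hat\theta_i-\hat\theta_j\|$. On $[h,\infty)$, each scaled penalty equals a constant $c\ge Nh^2/(2\gamma)$. By concavity, it is at least $c\min(1,r/h)$ at distance $r$.

It suffices to exclude pairs with $0<r_{ij}\le h$. Without such pairs, the penalty is locally constant on the subspace of vectors that are constant on the fitted blocks. Then $\hat\Theta$ minimizes the loss on that subspace.

Suppose such a pair exists. Join $i$ and $j$ whenever $r_{ij}\le h$. Let $A$ be the connected component containing the pair, and let $m=|A|$.

*(i)* We use a randomly shifted grid, a standard device in geometric approximation (Arora, 1998). Take a uniformly shifted cubic grid of side $s=4\sqrt q\,h$. For $i\in A$, let $\delta_i$ be the vector from $\hat\theta_i$ to the center of its cell. Move $\hat\theta_i$ by $\delta_i-\bar\delta$, where $\bar\delta$ is the average over $A$. These moves have mean zero, and they merge all points of $A$ that lie in the same cell.

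In each coordinate, rounding replaces a difference $t$ by one of the two neighboring multiples of $s$, with mean $t$. The result is nonzero with probability at most $|t|/s$, and its variance is at most $\min(s|t|,s^2/4)$. Hence $i,j\in A$ lie in different cells with probability at most $r_{ij}/(4h)$, and

$$\mathsf E\|\delta_i-\delta_j\|^2\le\min(4qhr_{ij},\,4q^2h^2).$$

Let $G>0$ be the sum of $r_{ij}$ over the pairs in $A$ with $r_{ij}\le2h$. Each such pair pays at least $cr_{ij}/(2h)$ before the move, and at most $cr_{ij}/(4h)$ in expectation after it. Every other affected pair already pays the maximum $c$. The expected penalty therefore falls by at least

$$cG/(4h)\ge NhG/(8\gamma).$$

The expected loss rises by at most

$$\frac1{2\tau m}\sum_{i<j\in A}\min(4qhr_{ij},\,4q^2h^2)\le\frac{2q^2hG}{\tau}.$$

If the fitted values in $A$ have diameter at most $2h$, this inequality follows from the first term of the minimum. Otherwise, every $i\in A$ has a member of $A$ farther than $h$ from it. The first such member on a path from $i$ lies within distance $2h$. So $G\ge mh/2$, and the inequality follows from the second term.

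When $N\tau>16q^2\gamma$, the expected objective strictly decreases. This contradicts global minimality.

*(ii)* Replace $\hat\theta_i$ by $\hat\theta_i-t(\hat\theta_i-\bar\theta_A)$ for $i\in A$, where $\bar\theta_A$ is the mean of the fitted values in $A$. The MCP is continuously differentiable on $(0,\infty)$, so the objective is differentiable at $t=0$. Its derivative there vanishes by local minimality. For small $t\ge0$ it is quadratic in $t$, with second derivative at most

$$\tau^{-1}\sum_{i\in A}\|\hat\theta_i-\bar\theta_A\|^2-\frac N\gamma\sum_{\text{edges of }A}r_{ij}^2 .$$

The second smallest Laplacian eigenvalue of a connected graph on $m\ge2$ vertices is at least $2(1-\cos(\pi/m))\ge8/m^2$ (Fiedler, 1973). The display is therefore negative when $8N\tau>\gamma M^2$. This contradicts local minimality. ∎

## S.3. Proofs of Theorem 4.1 and Corollary 4.1

Put $t_i=(z^\top z)^{-1}z^\top(y_i-x\beta_0)$. Then

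$$T_i=t_i-(z^\top z)^{-1}z^\top x(\tilde\beta-\beta_0),$$

and $\tilde\beta$ is independent of the $t_i$ because it is a function of $P_Z^\perp Y$. Hence $V=I_M\otimes V_1+\mathbf 1\mathbf 1^\top\otimes V'$ for some matrix $V'$.

By (6), $\sum_ig_i=0$. It follows that $T_i-\hat\theta_i=K^{-1}g_i$, and that $\hat\theta_i$ is the mean of the $T_j$ in its block. Also by (6), $g^\top\hat\Theta=0$, so $g^\top T=g^\top Hg$. Since $V_1+2\Psi+\Psi V_1^{-1}\Psi=K^{-1}V_1^{-1}K^{-1}$, identity (5) becomes

$$\mathcal R-\mathcal R_0=\mathsf E\sum_i(T_i-\hat\theta_i)^\top(V_1^{-1}-2K)(T_i-\hat\theta_i)+2\,\mathsf E[g^\top\Theta_0]. \tag{S.1}$$

This holds for every pooling rule. For the oracle partition, the last term vanishes and $\mathsf E\sum_i(T_i-\hat\theta_i)(T_i-\hat\theta_i)^\top=(M-S)K^{-1}$. This gives (9).

We now show that the last term of (S.1) is nonnegative for a symmetric rule. By symmetry, its value does not change when the vectors $\theta_{10},\dots,\theta_{M0}$ are permuted. We may therefore assign them to the units by a uniformly random permutation. Summing over the selected blocks,

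$$g^\top\Theta_0=\sum_C\frac1{|C|}\sum_{i<j\in C}\xi_{ij},\qquad \xi_{ij}=(t_i-t_j)^\top K(\theta_{i0}-\theta_{j0}).$$

Given $Y$, the probability of an assignment is proportional to $\exp(\sum_it_i^\top K\theta_{i0})$, because $\sum_i\theta_{i0}^\top K\theta_{i0}$ is the same for all assignments. Exchanging the vectors assigned to $i$ and $j$ reverses the sign of $\xi_{ij}$ and multiplies this probability by $e^{-\xi_{ij}}$. Hence

$$\mathsf E[\xi_{ij}\mid Y]=\tfrac12\,\mathsf E\big[\xi_{ij}(1-e^{-\xi_{ij}})\mid Y\big]\ge0 .$$

Given $Y$, the partition is independent of the assignment. So $\mathsf E[g^\top\Theta_0]\ge0$, which proves (8).

The condition $V_1^{-1}\succeq2K$ is equivalent to $\Psi\succeq V_1$, and this gives sufficiency. For necessity, suppose the condition fails. Put $c=\max_{i,j}\|K(\theta_{i0}-\theta_{j0})\|$ and

$$\psi(d)=\tfrac12d^\top(V_1^{-1}-2K)d+c\|d\|.$$

Then $\psi$ is negative on a nonempty open set. Consider the rule that pools a single pair minimizing $\psi(T_i-T_j)$ when this minimum is negative, and otherwise pools nothing. With ties broken at random, the rule is symmetric. By (S.1),

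$$\mathcal R-\mathcal R_0\le\mathsf E\min\Big\{0,\ \min_{i<j}\psi(T_i-T_j)\Big\}<0 .$$

Corollary 4.1 follows from Theorem 3.1 and (8), because $V_1^{-1}-2K$ is positive definite and the $T_i$ are almost surely distinct. ∎

## S.4. Proof of Theorem 4.2

Replacing $z_i$ by $z_i\Psi^{1/2}$ and rescaling the coefficients, we may assume $\Psi=I$. Then $\|V\|=\zeta$. Since $\sigma^{-2}Z^\top Z\succeq V^{-1}$, we have $\Omega\succeq(2+\zeta^{-1})I$.

Let $\alpha(t)=\mathsf E[\theta_{10}\mid\vartheta_1=t]$, and apply $\alpha$ blockwise to stacked vectors. Its Jacobian is $\mathsf{Cov}(u_1\mid\vartheta_1=t)\succeq0$, so $(t-t')^\top(\alpha(t)-\alpha(t'))\ge0$ for all $t,t'$. The data are independent of $\Theta_0$ given $\vartheta$. We may therefore replace $\Theta_0$ by $\alpha(\vartheta)$ in (5).

Let $Q$ be the orthogonal projection that subtracts the mean within each selected block. Applying $Q$ to $T-\hat\Theta=g+Vg$ and using (6) gives $QT=g+QVg$. Also,

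$$(QT)^\top\alpha(T)=\sum_C\frac1{|C|}\sum_{i<j\in C}(T_i-T_j)^\top(\alpha(T_i)-\alpha(T_j))\ge0 .$$

Hence $(QT)^\top(T-\alpha(T))\le\|QT\|^2\le(1+\zeta)^2\|g\|^2$. It follows that

$$g^\top(T-\alpha(\vartheta))\le(1+\zeta)^2\|g\|^2+\xi\|g\|,\qquad \xi=\zeta\|T-\alpha(T)\|+\|\alpha(T)-\alpha(\vartheta)\|.$$

For $\zeta\le1/4$ we have $2+\zeta^{-1}-2(1+\zeta)^2\ge1/(2\zeta)$. So (5) yields

$$\mathcal R-\mathcal R_0\ge\mathsf E\Big[\frac{\|g\|^2}{2\zeta}-2\xi\|g\|\Big]\ge\frac{\mathsf E\|g\|^2}{4\zeta}-4\zeta\,\mathsf E\xi^2 .$$

Since $\|T-\hat\Theta\|\le\frac54\|g\|$, it remains to show that $\mathsf E\xi^2\le C_qM\zeta$.

Put $\kappa(t)=\mathsf E[\|u_1\|^2\mid\vartheta_1=t]$. It bounds both $\|t-\alpha(t)\|^2$ and the norm of the Jacobian of $\alpha$ at $t$. For a fixed vector $b$ and $j\in\{1,2\}$, a Gaussian change of measure, the Cauchy–Schwarz inequality and Jensen's inequality give

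$$\mathsf E\,\kappa(\vartheta_1+b)^j=\mathsf E\big[\kappa(\vartheta_1)^je^{u_1^\top b-\|b\|^2/2}\big]\le\big(\mathsf E\|u_1\|^{4j}\big)^{1/2}e^{\|b\|^2/2}.$$

The error $b_i=T_i-\vartheta_i$ is independent of $\vartheta_i$ and is centered Gaussian with covariance at most $\zeta I$. Taking $j=1$ gives $\mathsf E\|T_i-\alpha(T_i)\|^2\le C_q$. Taking $j=2$ and integrating the Jacobian along the segment from $\vartheta_i$ to $T_i$ gives

$$\mathsf E\|\alpha(T_i)-\alpha(\vartheta_i)\|^2\le C_q\,\mathsf E\big[\|b_i\|^2e^{\|b_i\|^2/2}\big]\le C_q'\zeta .$$

Summing over $i$ completes the proof. ∎

## S.5. Proof of Theorem 4.3

We first smooth the penalty. For $\epsilon>0$, let

$$J_\epsilon(\Theta)=\sum_{i<j}r_{ij},\qquad r_{ij}=(\|\theta_i-\theta_j\|^2+\epsilon^2)^{1/2}.$$

Let $B$ map $\Theta$ to its stacked pairwise differences. Then $B^\top B\preceq MI$, and the diagonal blocks of $BB^\top$ equal $2I_q$. The gradient of $J_\epsilon$ has the form $B^\top s$, where $s$ consists of $\binom M2$ blocks of norm at most one. Hence $\|\nabla J_\epsilon\|\le\Gamma$.

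The main step is a lower bound on the degrees of freedom that fusion removes.

**Lemma S.1.** *Let $f(t)=t/(1+t)$. For every $\Theta$ and $c>0$,*

$$\operatorname{tr}f\big(c\nabla^2J_\epsilon(\Theta)\big)\ge\frac{kc\Gamma^2}{J_\epsilon(\Theta)+c\Gamma^2}.$$

*Proof.* Write $c\nabla^2J_\epsilon=B_1^\top\Lambda B_1$, where $B_1=B/\sqrt M$ and $\Lambda\succeq0$ is block diagonal. The block of $\Lambda$ for the pair $(i,j)$ has at least $q-1$ eigenvalues equal to $cM/r_{ij}$.

Let $\phi$ be a unit vector. Since $\|B_1\phi\|\le1$, $f$ is concave and $f(0)=0$, Jensen's inequality in an eigenbasis of $\Lambda$ gives

$$f(\phi^\top B_1^\top\Lambda B_1\phi)\ge\phi^\top B_1^\top f(\Lambda)B_1\phi .$$

Summing over an orthonormal eigenbasis of $B_1^\top\Lambda B_1$,

$$\operatorname{tr}f(c\nabla^2J_\epsilon)\ge\frac2M\operatorname{tr}f(\Lambda)\ge2(q-1)\sum_{i<j}\frac c{r_{ij}+cM}\ge\frac{2(q-1)c\binom M2^2}{J_\epsilon+c\Gamma^2}.$$

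The last step is the Cauchy–Schwarz inequality. Finally, $2\binom M2^2=(M-1)\Gamma^2$. ∎

Use $J_\epsilon$ in place of $J$ in both (2) and (7). Put $\mu=N\hat\lambda_a$, $w=\mu\Gamma$ and $D=J_\epsilon(T)/\Gamma$. Then (7) says

$$w(D+\nu_-w)=a. \tag{S.2}$$

Consequently $w^2\le a/\nu_-$ and $|dw/dD|=w/(D+2\nu_-w)\le w^2/a$. Since $\|\nabla D\|\le1$, we obtain $\Gamma\|\nabla\mu\|\le w^2/a$.

By (3), the estimator solves

$$H^{-1}(\hat\Theta-T)+\mu\nabla J_\epsilon(\hat\Theta)=0 .$$

In particular $\|g\|\le w$. Let $A=\nabla^2J_\epsilon(\hat\Theta)$ and $R=(H^{-1}+\mu A)^{-1}$, so that $\|R\|\le\nu_+$. By the implicit function theorem, $\hat\Theta$ is a smooth function of $T$ with the bounded Jacobian $RH^{-1}-R\nabla J_\epsilon(\hat\Theta)\nabla\mu^\top$. Thus

$$\operatorname{div}_T(\hat\Theta-T)=-\operatorname{tr}(\mu RA)-\nabla\mu^\top R\,\nabla J_\epsilon(\hat\Theta).$$

The last term is at most $\nu_+w^2/a$ in absolute value.

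For the first term, note that $R\succeq(\nu_-^{-1}I+\mu A)^{-1}$. Comparing the objective at $\hat\Theta$ and at $T$ also shows that $J_\epsilon(\hat\Theta)\le J_\epsilon(T)$. Lemma S.1 and (S.2) now give

$$\operatorname{tr}(\mu RA)\ge\operatorname{tr}f(\nu_-\mu A)\ge\frac{k\nu_-w}{D+\nu_-w}=\frac{k\nu_-w^2}a .$$

Substituting in (4),

$$\mathcal R_\vartheta-\mathcal R_0\le\Big(\|\Omega\|-\frac{2(k\nu_--\nu_+)}a\Big)\mathsf E_\vartheta w^2=-\frac{\|\Omega\|(2a_*-a)}a\,\mathsf E_\vartheta w^2. \tag{S.3}$$

Let $\epsilon\to0$. The objectives are uniformly strongly convex and converge locally uniformly, so their minimizers converge. Both $g$ and $w$ are uniformly bounded. By dominated convergence, (S.3) holds at $\epsilon=0$.

By (S.2), $(D+\nu_-w)^2\le D^2+2a\nu_-$, and hence $w^2\ge a^2/(D^2+2a\nu_-)$. At $\epsilon=0$, the Cauchy–Schwarz inequality gives $D^2\le\sum_i\|T_i-\bar T\|^2$. Therefore

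$$\mathsf E_\vartheta D^2\le\sum_i\|\vartheta_i-\bar\vartheta\|^2+\operatorname{tr}V .$$

Jensen's inequality applied to (S.3) completes the proof. ∎

## S.6. Proof of Theorem 4.4

Here $\nu_-=\nu_+$, so (i) follows from Theorem 4.3. For (ii), either $q=M=2$ or $q=1$.

Since $X^\top Z=0$, we have $\hat\beta=\tilde\beta$. Rescale so that $T\sim\mathcal N(\vartheta,I)$. Fix $\beta_0$, and restrict $\vartheta$ to the space $E$ of vectors whose blocks sum to zero. The projection $y$ of $T$ on $E$ has law $\mathcal N(\vartheta,I_E)$. The rest of the data acts as independent randomization.

The vector $d=\hat\Theta-T$ belongs to $-\mu\,\partial J(\hat\Theta)\subset E$, where $\mu$ is a fixed positive multiple of $\hat\lambda$. Comparison with the fully fused vector shows that $\|d\|\le\|y\|$. If $d=0$ and $\mu>0$, then $y=0$. It therefore suffices to prove that $d=0$ almost surely.

If $q=M=2$, then $\dim E=2$, and $y$ is admissible for $\vartheta$ under squared error (Stein, 1956). Unless $d=0$ almost surely, strict convexity shows that $y+\frac12\mathsf E[d\mid y]$ would dominate $y$. This settles the first case.

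Now let $q=1$. We use the differential inequality method of Hodges & Lehmann (1951). The functions $b(\vartheta)=\mathsf E_\vartheta d$ and $\rho(\vartheta)=\mathsf E_\vartheta\|d\|^2$ are smooth, and $\operatorname{div}b=\mathsf E_\vartheta[d^\top(y-\vartheta)]$. The hypothesis on the risk becomes

$$\rho+2\operatorname{div}b\le0\quad\text{on }E. \tag{S.4}$$

The Cauchy–Schwarz inequality gives $|\operatorname{div}b|\le\sqrt{M\rho}$, so $\|b\|^2\le\rho\le4M$.

A *gap* of $\vartheta$ is the difference between two consecutive sorted coordinates. Let $\rho_j(\ell)$ be the supremum of $\rho$ over the points with at least $j$ gaps of length $\ell$ or more, and put $\rho_M=0$. Call a quantity *negligible* if it is $O(\ell^{-m})$ for every $m$, with constants depending only on $m$ and $M$. We prove by downward induction on $j$ that $\rho_j(\ell)$ is negligible for $1\le j\le M$.

*Step 1: the direction of $d$.* Suppose the claim holds for $j+1$. Let $\ell$ be large, and let $\vartheta^0$ have $j$ gaps of length at least $\ell$. We may assume that its other gaps are shorter than $\sqrt\ell$, since otherwise $\rho(\vartheta^0)\le\rho_{j+1}(\sqrt\ell)$.

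The long gaps divide the indices into $j+1$ ordered groups. Write $E=E'\oplus E''$, where the vectors in $E'$ are constant on each group and those in $E''$ sum to zero on each group. Let $P'$ and $P''$ be the orthogonal projections. Define $v\in E'$ by letting $v_i$ be the number of indices in lower groups minus the number in higher groups.

We have $d_i=-\mu\sum_ls_{il}$, where $s_{il}=-s_{li}$, and $s_{il}$ is the sign of $\hat\theta_i-\hat\theta_l$ whenever these values differ. If $\hat\Theta$ keeps the groups in strict order, averaging within groups gives

$$P'd=-\mu v. \tag{S.5}$$

*Step 2: a test function.* Put $r=\ell^{2/3}$ and let $\Lambda\ge1$. For $\vartheta=\vartheta^0+x'+x''$ with $x'\in E'$ and $x''\in E''$, define $w=w_1w_2w_3$ by

$$w_1=\big(e^{-\operatorname{dist}(x',\,\mathbb R_+v)}-e^{-r}\big)_+,\qquad w_2=\min\{1,(r-\|x''\|)_+\},\qquad w_3=e^{-\|x'\|/\Lambda}.$$

The support of $w$ is a tube $\mathcal T$, and $\int_{\mathcal T}w_3\le C_Mr^M\Lambda$. Since $v$ increases from one group to the next, the groups stay at least $\ell-4r\ge\ell/2$ apart throughout $\mathcal T$. We bound $b^\top\nabla w_i$ almost everywhere on $\mathcal T$ for each of the three factors.

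For $\vartheta\in\mathcal T$, the vector $\hat\Theta$ can fail to keep the groups in order only if $\|y-\vartheta\|\ge\ell/8$ or $\|d\|\ge\ell/8$. By (S.5), $P'b$ is a nonpositive multiple of $v$ plus a vector of norm at most

$$8\rho/\ell+\big\{4M\,\mathsf P(\|y-\vartheta\|\ge\ell/8)\big\}^{1/2}.$$

The second term is negligible. Moreover, $v^\top\nabla w_1\ge0$ and $\|\nabla w_1\|\le w_1+e^{-r}$. So $b^\top\nabla w_1$ is at most $8\rho w_1/\ell$ plus a negligible term.

The gradient of $w_2$ has norm at most one and vanishes unless $\|x''\|\ge r-1$. At such points $\|P''\vartheta\|\ge r/2$, because $\|P''\vartheta^0\|\le M^{3/2}\sqrt\ell$. Some group then contains a gap of length at least $r/(2M^{3/2})\ge\sqrt\ell$. Thus $|b^\top\nabla w_2|\le\rho_{j+1}(\sqrt\ell)^{1/2}$, which is negligible by the induction hypothesis.

For the third factor,

$$2b^\top\nabla w_3\le2\sqrt\rho\,w_3/\Lambda\le(\rho/4+4\Lambda^{-2})w_3 .$$

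*Step 3: integration.* Multiply (S.4) by $w$ and integrate by parts. This is valid because $b$ and $\operatorname{div}b$ are bounded, and $w$ is Lipschitz with $w$ and $\nabla w$ integrable. For a negligible $\delta\in(0,1]$ that does not depend on $\Lambda$ or $\vartheta^0$, Step 2 gives

$$\int w\rho\le2\int b^\top\nabla w\le\Big(\frac{16}\ell+\frac14\Big)\int w\rho+C_Mr^M\Lambda(\delta+\Lambda^{-2}).$$

Taking $\Lambda=\delta^{-1/2}$ shows that $\int w\rho$ is negligible.

On the unit ball about $\vartheta^0$, the function $w$ is bounded below by a positive constant. For $\|x\|\le1$, the Gaussian likelihood ratio gives

$$\rho(\vartheta^0+x)+\rho(\vartheta^0-x)=2e^{-\|x\|^2/2}\,\mathsf E_{\vartheta^0}\big[\|d\|^2\cosh\big(x^\top(y-\vartheta^0)\big)\big]\ge2e^{-1/2}\rho(\vartheta^0).$$

Integrating over this ball shows that $\rho(\vartheta^0)$ is negligible. This completes the induction.

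Every $\vartheta\in E$ has a gap of length at least $M^{-3/2}\|\vartheta\|$. By the case $j=1$, $\|b(\vartheta)\|$ decays faster than every power of $\|\vartheta\|$. Integrating (S.4) over expanding balls and applying the divergence theorem gives $\int_E\rho\le0$. Hence $\rho\equiv0$, and $d=0$ almost surely. ∎

## S.7. Proof of Corollary 4.2

The lower bound on the Gram matrices gives $\|X\beta+Z\Theta\|^2\ge cn\|\Theta\|^2$ for all $\beta$ and $\Theta$. Hence $\|V\|$ and $\zeta$ are $O(1/n)$, and Theorem 4.2 gives (i).

The eigenvalues of $H$ are of order one and those of $\Omega$ are of order $n$. For large $M$, it follows that $k>\nu_+/\nu_-$ and $a_*\asymp M/n$. In Theorem 4.3 with $a=a_*$, the numerator is of order $M^2/n$ and the denominator has expectation $O(M)$. Jensen's inequality gives (ii).

Completing the square in (5) gives

$$\mathcal R_0-\mathcal R\le\mathsf E\big[(T-\Theta_0)^\top\Omega^{-1}(T-\Theta_0)\big]=\operatorname{tr}(\Omega^{-1}H)=O(M/n),$$

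which is (iii). ∎
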